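# POLYHEDRAL DISCREPANCIES IN STOCHASTIC PROGRAMMING: THE ROLE OF THE NUMBER OF FACES

Claude

*Autonomous unpublished manuscript*

Stability of linear chance-constrained programs is measured by the discrepancy $\alpha_k$ of two distributions on polyhedra in $\mathbb R^s$ given by $k$ inequalities. We determine how this metric depends on $k$. Let $k<\min\{l,s\}$, and let the original distribution have a bounded density and a finite moment of some positive order. Then every perturbation with $\alpha_k\le\varepsilon$ satisfies $\alpha_l=O(\varepsilon\log^\gamma(1/\varepsilon))$, where $\gamma$ is $\min\{l,s\}-k$ rounded up to an even integer. This order is attained whenever the density is bounded away from zero on some ball. The case $k=1$ is a sharp quantitative Cramér–Wold theorem for distribution functions. For arbitrary pairs of distributions no such estimate exists if $k<\min\{l,s\}$, whereas for $2\le s\le k\le l$ the best constant in $\alpha_l\le C\alpha_k$ is of order $(l/k)^{\lfloor s/2\rfloor}$. Under the same assumption on the original distribution and the usual stability conditions, one-dimensional projections control, up to a sharp logarithmic factor, the optimal values of joint chance-constrained programs and of mixed-integer two-stage programs with bounded support.

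*MSC subject classification.* Primary: 90C15, 90C31, 60E15, 60B10.

*Key words.* Stochastic programming, quantitative stability, polyhedral discrepancy, Cramér–Wold theorem, chance constraints, mixed-integer recourse.

## 1. Introduction.

A decision that has to satisfy a system of random linear inequalities with prescribed probability is modeled by the program

$$\min\{cx:\ x\in X,\ \mu(\{\xi\in\mathbb R^s: T(\xi)x\ge h(\xi)\})\ge p\}. \tag{1}$$

Here $X\subseteq\mathbb R^m$ is a polyhedron, $p\in(0,1)$, the $(r,m)$-matrix $T(\xi)$ and the vector $h(\xi)\in\mathbb R^r$ are affine in $\xi$, and $\mu$ belongs to the set $\mathcal P(\mathbb R^s)$ of Borel probability measures. We write $v(\mu)$ for the optimal value and $S(\mu)$ for the solution set.

The distribution enters (1) only through probabilities of polyhedra. Rachev and Römisch (2002) therefore proposed the *polyhedral discrepancy*

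$$\alpha_k(\mu,\nu):=\sup\big\{|(\mu-\nu)(\{y_1\ge0,\dots,y_k\ge0\})|:\ y_1,\dots,y_k:\mathbb R^s\to\mathbb R\text{ affine}\big\} \tag{2}$$

as the canonical metric of (1), and a weighted version of it for mixed-integer two-stage models. (They write $\alpha_{ph_k}$. We count faces as defining inequalities.) Their stability estimates hold for some $k$ that depends on the model.

We ask how much the metric depends on $k$. At one end of the scale, $\alpha_1$ is the largest Kolmogorov distance between one-dimensional projections of $\mu$ and $\nu$. It is the metric of a single chance constraint. So we ask in particular whether a distribution that is accurate for all individual chance constraints is accurate for joint ones.

EXAMPLE 1.1. A vendor stocks $r\ge2$ newspapers and wants to meet the demand for all of them with probability $p$, using the least total stock. In standardized units the problem is

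$$\min\{x_1+\dots+x_r:\ \mu(\{\xi\le x\})\ge p\}, \tag{3}$$

where $\mu$ is the standard normal distribution on $\mathbb R^r$. Suppose that the true distribution $\nu$ is only known to satisfy $\alpha_1(\mu,\nu)\le\varepsilon$, for instance from a univariate Berry–Esseen bound applied to each linear combination of the demands. We show in Example 4.2 that the largest possible error $|v(\mu)-v(\nu)|$ is of order $\varepsilon\log^{2\lfloor r/2\rfloor}(1/\varepsilon)$. The second newspaper costs two logarithms, and the third costs none.

The general answer changes at $k=s$. For $k<\min\{l,s\}$ it is governed by the exponent

$$\gamma:=2\left\lceil\frac{\min\{l,s\}-k}{2}\right\rceil. \tag{4}$$

In a *first step*, we approximate the product of the signs of three affine functions by a signed mixture of single signs. This removes two faces at the price of two logarithms. If $\mu$ satisfies a mild tail and anticoncentration condition, it follows that $\alpha_k(\mu,\nu)\le\varepsilon$ implies $\alpha_l(\mu,\nu)=O(\varepsilon\log^\gamma(1/\varepsilon))$, with no condition on $\nu$.

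In a *second step*, we construct a perturbation that is spread over many scales in each coordinate. It shows that $\gamma$ cannot be lowered at any $\mu$ whose density is bounded away from zero on a ball (Theorem 2.5).

In a *third step*, we drop the condition on $\mu$. For $k<\min\{l,s\}$, the largest ratio $\alpha_l/\alpha_k$ is of order $N$ for distributions on $N$ points, and of order $\log^\gamma N$ for distributions on the grid $\{0,\dots,N\}^s$. For $2\le s\le k\le l$, the largest ratio over all distributions is of order $(l/k)^{\lfloor s/2\rfloor}$.

Discrepancies were used for the stability analysis of stochastic programs by Römisch and Schultz (1991), Schultz (1996), and Henrion and Römisch (1999), and for scenario reduction by Henrion et al. (2008). In these papers the class of sets is adapted to the model. The fact that $s$ inequalities suffice up to some constant is classical in other forms; see the inclusion-exclusion identities of Naiman and Wynn (1997) and the decomposition of polytopes into corners in Matoušek (1999) and Nikolov (2017). Our upper bound for $k\ge s$ rests on the shallow cuttings of Matoušek (1992).

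That $\alpha_1$ separates distributions is the theorem of Cramér and Wold (1936). Zaitsev (1998) constructed planar distributions whose projections are uniformly close while their distribution functions are not. This is the qualitative content of our Proposition 3.1 for $k=1$. The positive results known to us lose a power of $\varepsilon$. This applies to estimates obtained from Fourier smoothing inequalities (Sadikova 1966), and to the Cramér–Wold inequalities for transport distances of Bobkov and Götze (2024) and Carlier et al. (2025), whose exponents deteriorate with the dimension. On the Boolean cube, it follows from Hansen and Podolskii (2010) that an intersection of a fixed number of half-spaces is a signed sum of polynomially many half-spaces. The planar region in our first step is the amoeba of a line, and its area is known (see Passare 2008). We are not aware of an earlier logarithmic comparison between the metrics (2).

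Section 2 contains the logarithmic estimate and its optimality. Section 3 treats discrete distributions and the range $k\ge s$. The consequences for stochastic programs are derived in §4.

## 2. Quantitative comparison.

Put $\operatorname{sg}t=1$ for $t\ge0$ and $\operatorname{sg}t=-1$ for $t<0$. For a finite signed measure $\sigma$, define $\alpha_k(\sigma)$ by (2) with $\sigma$ in place of $\mu-\nu$, and set

$$\beta_k(\sigma):=\sup\Big\{\Big|\int\prod_{i=1}^k\operatorname{sg}y_i\,d\sigma\Big|:\ y_1,\dots,y_k\text{ affine}\Big\}.$$

Constant functions $y_i$ are allowed, so both quantities are nondecreasing in $k$. Both are invariant under invertible affine maps. By monotone approximation, $\alpha_k$ does not change if strict inequalities are also admitted in (2).

LEMMA 2.1. (i) *It holds that $\alpha_k\le\beta_k\le2^k\alpha_k$.*

(ii) *If the gradients of $y_1,\dots,y_k$ are linearly dependent, then $\prod_{i=1}^k\operatorname{sg}y_i$ is a sum of fewer than $2^k$ terms $\pm\prod_{i\in J}\operatorname{sg}y_i$ with $|J|<k$.*

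(iii) *If the gradients of $y_1,\dots,y_l$ span a space of dimension at most $n$, then $|\sigma(\{y_1\ge0,\dots,y_l\ge0\})|\le C_l\beta_n(\sigma)$, where $C_l$ depends only on $l$. In particular, $\alpha_l\le C_l\beta_{\min\{l,s\}}$.*

PROOF. The indicator $\prod_i(1+\operatorname{sg}y_i)/2$ is a convex combination of products of signs. Conversely, a product of $k$ signs is constant on each of $2^k$ sets given by $k$ weak or strict inequalities. This proves (i).

For (ii), take a relation $\sum_{i\in I}a_iy_i\equiv a_0$ with $I\ne\emptyset$ and $a_i\ne0$ for $i\in I$. After multiplying it by $-1$ if necessary, either $a_0<0$, or $a_0=0$ and some $a_i$ is negative. At a point where $\operatorname{sg}y_i=\operatorname{sg}a_i$ for all $i\in I$, every $a_iy_i$ is nonnegative, and it is positive if $a_i<0$. Hence there is no such point, and

$$\prod_{i\in I}(1+\operatorname{sg}a_i\,\operatorname{sg}y_i)\equiv0.$$

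Expand this identity, solve for the longest product, and multiply by the factors with $i\notin I$.

Part (iii) follows by expanding the indicator as in (i) and applying (ii) repeatedly. □

For $D>0$ and $y=(y_1,y_2,y_3)\in\mathbb R^3$, let $w_D(y)$ be $2/\pi^2$ times the area of the set

$$\{(t,u)\in[-D,D]^2:\ |y_1|,\ e^t|y_2|,\ e^u|y_3|\text{ are the sides of a nondegenerate triangle}\}.$$

LEMMA 2.2. *For all $y\in\mathbb R^3$, it holds that $0\le w_D(y)\le1$ and*

$$w_D(y)\prod_{i=1}^3\operatorname{sg}y_i=-\frac1{\pi^2}\sum_{\theta,\theta'=\pm1}\theta\theta'\int_{[-D,D]^2}\operatorname{sg}(y_1+\theta e^ty_2+\theta'e^uy_3)\,dt\,du. \tag{5}$$

*If $0\le\Lambda\le D$ and $1\le|y_i|\le e^\Lambda$ for $i=1,2,3$, then $1-w_D(y)\le2e^{\Lambda-D}$.*

PROOF. For real $a,b,b'$ with $a\pm b\pm b'\ne0$, consider

$$\Sigma=\sum_{\theta,\theta'=\pm1}\theta\theta'\operatorname{sg}(a+\theta b+\theta'b').$$

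This sum is odd in each of $a,b,b'$. For positive $a,b,b'$, it equals $-2$ if they are the sides of a triangle, and $0$ if one of them exceeds the sum of the other two. If $y_2y_3\ne0$, we apply this to $(y_1,e^ty_2,e^uy_3)$ for almost every $(t,u)$ and obtain (5). If $y_2y_3=0$, both sides of (5) vanish.

Let $\mathcal A$ be the set of $(t,u)\in\mathbb R^2$ for which $1,e^t,e^u$ are the sides of a triangle. Its section at $t\ne0$ has length

$$\log\frac{1+e^t}{|1-e^t|}=2\sum_{j\text{ odd}}\frac{e^{-j|t|}}{j}.$$

Thus $\mathcal A$ has area $4\sum_{j\text{ odd}}j^{-2}=\pi^2/2$, and the part with $|t|>E$ has area at most $e^{-E}\pi^2/2$. By symmetry, the part outside $[-E,E]^2$ has area at most $\pi^2e^{-E}$.

If some $y_i$ vanishes, then $w_D(y)=0$. Otherwise $w_D(y)$ is the fraction of $\mathcal A$ that lies in the square $(\log|y_2/y_1|,\log|y_3/y_1|)+[-D,D]^2$. Under the last hypothesis of the lemma, this square contains $[-E,E]^2$ with $E=D-\Lambda$. □

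The signed mixture in (5) has total weight $16D^2/\pi^2\le2D^2$. For $j\ge1$ and affine functions $y_1,\dots,y_{j+2}$, we multiply (5) by the signs of $y_4,\dots,y_{j+2}$ and integrate. This gives

$$\Big|\int\prod_{i=1}^{j+2}\operatorname{sg}y_i\,d\sigma\Big|\le2D^2\beta_j(\sigma)+\int\big(1-w_D(y_1,y_2,y_3)\big)\,d|\sigma|. \tag{6}$$

To control the last term, we impose the following condition on the original distribution.

(R) *There are $K\ge1$ and $\kappa>0$ such that every nonconstant affine function has a positive multiple $y$ for which, with some $b\in\mathbb R$,*

$$\mu(\{|y-b|>t\})\le Kt^{-\kappa}\quad\text{and}\quad\mu(\{|y|<1/t\})\le Kt^{-\kappa}\qquad\text{for all }t\ge1.$$

THEOREM 2.3. *Let $\mu$ satisfy* (R), *let $1\le k\le l$ and $0<\varepsilon<1$, and put*

$$D:=\log\frac3\varepsilon+\frac2\kappa\log\frac{2K}\varepsilon.$$

*Then every $\nu\in\mathcal P(\mathbb R^s)$ with $\alpha_k(\mu,\nu)\le\varepsilon$ satisfies*

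$$\alpha_l(\mu,\nu)\le\beta_l(\mu-\nu)\le(2^k+22)\,(2D^2)^{\lceil(l-k)/2\rceil}\,\varepsilon. \tag{7}$$

PROOF. Set $t=(2K/\varepsilon)^{1/\kappa}$ and $\Lambda=\log(3t^2)$, so that $e^{\Lambda-D}=\varepsilon$. Let $y$ be normalized as in (R). The set $\{|y-b|\le t,\ |y|\ge1/t\}$ has $\mu$-measure at least $1-\varepsilon$. If $a\ge1/t$ is the infimum of $|y|$ on this set, then $a\le|y|\le a+2t\le3t^2a$ there. Dividing $y$ by $a$, we obtain

$$\mu(G_y)\ge1-\varepsilon,\qquad\text{where }G_y:=\{1\le|y|\le e^\Lambda\}.$$

The set $G_y$ consists of two slabs, and $\alpha_1(\mu,\nu)\le\varepsilon$. Hence $\nu(G_y)\ge1-5\varepsilon$. A constant function $y$ can be replaced by $\operatorname{sg}y$, and then $G_y=\mathbb R^s$.

These normalizations do not change signs, so we may apply them to $y_1,y_2,y_3$ in (6), with $\sigma=\mu-\nu$. On $G_{y_1}\cap G_{y_2}\cap G_{y_3}$, Lemma 2.2 gives $1-w_D\le2\varepsilon$. Since $|\sigma|\le\mu+\nu$, the last term in (6) is at most $4\varepsilon+3\varepsilon+15\varepsilon=22\varepsilon$. As $D\ge1$, it follows that

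$$\beta_{j+2}(\sigma)+22\varepsilon\le2D^2\big(\beta_j(\sigma)+22\varepsilon\big)\qquad(j\ge1).$$

Start from $\beta_k(\sigma)\le2^k\varepsilon$ and iterate $\lceil(l-k)/2\rceil$ times. □

The proof removes faces in pairs. To see that this loses nothing, consider for $M\in\mathbb N$ the signed measure $\sigma_M$ on $\mathbb R^n$ with density

$$\frac{(-1)^n}{\xi_1\cdots\xi_n}\qquad\text{on }\{e^{-M}\le|\xi_i|<1,\ i=1,\dots,n\}.$$

It has total mass zero and total variation $(2M)^n$. The negative orthant has mass $\sigma_M(\mathbb R^n_-)=M^n$.

PROPOSITION 2.4. *Let $1\le k<n$ and $\gamma=2\lceil(n-k)/2\rceil$. There is a constant $C_0\ge1$, depending only on $n$, such that $\beta_k(\sigma_M)\le C_0M^{n-\gamma}$ for all $M\in\mathbb N$.*

PROOF. Note that $n-\gamma$ equals $k$ if $n-k$ is even, and $k-1$ otherwise. Constants $C$ in this proof depend only on $n$.

Put $\xi_0=1$ and consider $y_\rho=\sum_{i=0}^na_{\rho i}\xi_i$ for $\rho=1,\dots,k$. We may assume that no $y_\rho$ vanishes identically. For $z\in\{-M,\dots,-1\}^n$, put $z_0=0$ and

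$$Q_z=\{\xi:\ e^{z_i}\le|\xi_i|<e^{z_i+1},\ i=1,\dots,n\},\qquad I_z=\int_{Q_z}\prod_{\rho=1}^k\operatorname{sg}y_\rho\,d\sigma_M.$$

Each cell satisfies $|\sigma_M|(Q_z)=2^n$. We have to bound $\sum_z|I_z|$.

*Truncation.* Fix $z$ and an integer $d\ge0$. Define

$$A_\rho=\max_{0\le i\le n}|a_{\rho i}|e^{z_i},\qquad J_\rho=\{i:\ |a_{\rho i}|e^{z_i}\ge e^{-d}A_\rho\},\qquad\tilde y_\rho=\sum_{i\in J_\rho}a_{\rho i}\xi_i.$$

We claim that

$$|\sigma_M|(Q_z\cap\{|y_\rho|\le\eta A_\rho\})\le C\eta\qquad(\eta>0). \tag{8}$$

Suppose first that $|a_{\rho i}|e^{z_i}\ge A_\rho/(2en)$ for some $i\ge1$. With the other coordinates fixed, $\xi_i$ is confined to an interval of length at most $4en\eta e^{z_i}$. Since $1/|\xi_i|\le e^{-z_i}$ on $Q_z$, Fubini's theorem gives (8). If there is no such $i$, then $A_\rho=|a_{\rho0}|$ and $|y_\rho|\ge A_\rho/2$ on $Q_z$. The set in (8) is then empty for $\eta<1/2$, and (8) is trivial for $\eta\ge1/2$.

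On $Q_z$, the signs of $y_\rho$ and $\tilde y_\rho$ can differ only where $|y_\rho|\le|y_\rho-\tilde y_\rho|\le ne^{1-d}A_\rho$. By (8),

$$\Big|I_z-\int_{Q_z}\prod_\rho\operatorname{sg}\tilde y_\rho\,d\sigma_M\Big|\le Ce^{-d}. \tag{9}$$

*Cancellation.* Form a graph on $\{0,\dots,n\}$ by joining two indices whenever they lie in a common set $J_\rho$. Each $J_\rho$ is nonempty and lies in one component. Call a component *free* if it does not contain $0$. For a free component $V$, let $k_V$ be the number of $\rho$ with $J_\rho\subseteq V$.

Changing the signs of all coordinates in $V$ preserves $Q_z$. It multiplies the density of $\sigma_M$ by $(-1)^{|V|}$, and it multiplies $\prod_\rho\operatorname{sg}\tilde y_\rho$ by $(-1)^{k_V}$ almost everywhere. Hence the integral in (9) vanishes unless

$$k_V\equiv|V|\pmod2\qquad\text{for every free component }V. \tag{10}$$

Let $Z_d$ be the set of those $z$ for which (10) holds at level $d$. Then $|I_z|\le Ce^{-d}$ for $z\notin Z_d$. In particular, $I_z=0$ if $z$ lies in no $Z_d$. If $d$ is the least level with $z\in Z_d$, we use the estimate at level $d-1$, or the bound $|I_z|\le2^n$ if $d=0$. This yields

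$$\sum_z|I_z|\le C\sum_{d\ge0}e^{-d}\,|Z_d|. \tag{11}$$

*Counting.* Assume (10). A free component with $k_V=0$ would be a single vertex, contrary to (10). Hence there are at most $k$ free components. Suppose there are exactly $k$. Then each has $k_V=1$ and therefore odd cardinality. Moreover, no $J_\rho$ contains $0$, so the free components partition $\{1,\dots,n\}$. This forces $n\equiv k\pmod2$. In all cases, therefore, there are at most $n-\gamma$ free components.

Now fix the sets $J_1,\dots,J_k$, for which there are at most $2^{k(n+1)}$ choices. If $i,i'\in J_\rho$, then

$$\big|z_i-z_{i'}+\log|a_{\rho i}/a_{\rho i'}|\big|\le d,$$

which leaves at most $2d+1$ values for $z_i-z_{i'}$. The vector $z$ is determined by these differences along a spanning forest, together with one coordinate in each free component. Hence $|Z_d|\le C(2d+1)^nM^{n-\gamma}$. Inserting this into (11) completes the proof. □

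We can now identify the modulus

$$\omega_\mu^{k,l}(\varepsilon):=\sup\{\alpha_l(\mu,\nu):\ \nu\in\mathcal P(\mathbb R^s),\ \alpha_k(\mu,\nu)\le\varepsilon\}.$$

THEOREM 2.5. *Let $1\le k<\min\{l,s\}$, and let $\gamma$ be given by* (4).

(i) *If $\mu$ satisfies* (R), *there is $C>0$ such that $\omega_\mu^{k,l}(\varepsilon)\le C\varepsilon\log^\gamma(1/\varepsilon)$ for $0<\varepsilon\le1/2$.*

(ii) *If $\mu$ dominates a positive multiple of Lebesgue measure on some ball, there is $C'>0$ such that $\omega_\mu^{k,l}(\varepsilon)\ge C'\varepsilon\log^\gamma(1/\varepsilon)$ for all sufficiently small $\varepsilon$.*

PROOF. Put $n=\min\{l,s\}$. Part (i) follows from Lemma 2.1(iii) and the bound (7) for $\beta_n$.

For (ii), set

$$M=\Big\lfloor\frac{\log(1/\varepsilon)}{2n}\Big\rfloor,\qquad\tau_\varepsilon=\frac{\varepsilon}{C_0M^{n-\gamma}}\,\sigma_M.$$

This signed measure lives on $[-1,1]^n$ and has total mass zero. Its density is at most $\varepsilon e^{nM}\le\sqrt\varepsilon$ in absolute value, and

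$$\alpha_k(\tau_\varepsilon)\le\varepsilon,\qquad\tau_\varepsilon(\mathbb R^n_-)=\varepsilon M^\gamma/C_0. \tag{12}$$

After a translation and a dilation, the ball in (ii) contains $[-1,1]^s$. Let $\lambda$ be the uniform distribution on $[-1,1]^{s-n}$, to be omitted if $n=s$. For small $\varepsilon$, the measure $\nu=\mu+\tau_\varepsilon\otimes\lambda$ is a probability measure. Sections of a polyhedron with $k$ inequalities are again given by $k$ inequalities, so $\alpha_k(\mu,\nu)\le\varepsilon$. The polyhedron $\mathbb R^n_-\times\mathbb R^{s-n}$ shows that $\alpha_l(\mu,\nu)\ge\varepsilon M^\gamma/C_0$. □

REMARK 2.6. Condition (R) holds if $\mu$ has a bounded density and a finite moment of some order $a>0$. Indeed, normalize $y$ to have a unit gradient and take $b=y(0)$. Markov's inequality bounds the first probability in (R) by $Ct^{-a}$. Inside the ball of radius $t^{1/s}$ about the origin, the slab $\{|y|<1/t\}$ has volume at most $Ct^{-1/s}$. The complement of that ball has probability at most $Ct^{-a/s}$. So we may take $\kappa=\min\{1,a\}/s$.

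REMARK 2.7. Let $\mathcal F$ be a class of Borel functions bounded by $1$ in absolute value, and assume that it contains the constant $1$. Then the upper bounds for $\alpha_l$ in Theorems 2.3 and 2.5(i) remain true if each $\alpha_j(\mu,\nu)$ is replaced by $\sup_{f\in\mathcal F}\alpha_j(f\cdot(\mu-\nu))$. One applies (6) to $\sigma=f\cdot(\mu-\nu)$, for which $|\sigma|\le\mu+\nu$ still holds. Bounded Lipschitz functions $f$ give a normalized form of the metrics $\zeta_{1,ph_k}$ of Rachev and Römisch (2002).

For log-concave distributions, the constants in (7) depend neither on the distribution nor on the dimension.

COROLLARY 2.8. *Let $\mu$ have a log-concave density on $\mathbb R^s$, and let $\nu\in\mathcal P(\mathbb R^s)$ satisfy $\alpha_1(\mu,\nu)\le\varepsilon$ for some $\varepsilon\in(0,1)$. Then for every $l\in\mathbb N$,*

$$\alpha_l(\mu,\nu)\le24\,\big(18\log^2(4/\varepsilon)\big)^{\lfloor l/2\rfloor}\,\varepsilon.$$

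PROOF. A nonconstant affine function, scaled to have variance one, has a log-concave density. Such a density is bounded by $1$ (Lovász and Vempala 2007, Lemma 5.5). Together with Chebyshev's inequality, this gives (R) with $K=2$ and $\kappa=1$. Hence $D\le3\log(4/\varepsilon)$ in (7). □

For $l=s$, the corollary bounds the uniform distance between the distribution functions of $\mu$ and $\nu$. The power of the logarithm is optimal for this distance too, because the proof of Theorem 2.5(ii) uses an orthant. We do not claim that the constant factors are optimal.

## 3. Discrete distributions and polyhedra with many faces.

In this section we compare the metrics without assuming (R). The symbol $\asymp$ denotes equality up to positive constant factors. Every nonzero finite signed measure of total mass zero is a multiple of a difference of two probability measures. Ratios $\alpha_l/\alpha_k$ may therefore be tested on such signed measures.

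**3.1. Finitely many scenarios.** Suppose that $\sigma=\mu-\nu$ is carried by $N$ points. Each of them lies on a hyperplane that misses the others, and a hyperplane is a difference of two half-spaces. Hence

$$|\sigma|(\mathbb R^s)\le2N\alpha_1(\sigma). \tag{13}$$

PROPOSITION 3.1. *Let $1\le k<\min\{l,s\}$. For every $J\in\mathbb N$ there are probability measures $\mu,\nu$, carried together by $2^{k+1}J$ points, such that*

$$\alpha_k(\mu,\nu)\le\frac kJ\binom{k+2}2\qquad\text{and}\qquad\alpha_{k+1}(\mu,\nu)\ge2^{-k}.$$

*Consequently, no bound for $\alpha_l$ that tends to zero with $\alpha_k$ holds for all pairs of distributions. Over pairs $\mu\ne\nu$ carried together by at most $N\ge2$ points, $\sup\alpha_l/\alpha_k\asymp N$, with constants depending only on $k$.*

PROOF. Put $n=k+1$ and $b=n^2+1$. Consider the points

$$(\theta_1b^j,\theta_2b^{2j},\dots,\theta_nb^{nj},0,\dots,0),\qquad\theta\in\{\pm1\}^n,\quad j=1,\dots,J.$$

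Let $\mu$ be uniform on the points with $\theta_1\cdots\theta_n=1$, and let $\nu$ be uniform on the others. The set $\{\xi_1\ge0,\dots,\xi_n\ge0\}$ has $\mu$-measure $2^{-k}$ and $\nu$-measure zero.

At the points with index $j$, the terms of an affine function have absolute values $|a_i|b^{ij}$, $i=0,\dots,n$. The ratio of two given nonzero terms lies in $[1/n,n]$ for at most one $j$. Thus, with at most $\binom{n+1}2$ exceptional indices $j$, either all terms vanish or one term exceeds the sum of the others. The sign of the function then depends on at most one $\theta_i$.

For $k$ affine functions there are at most $k\binom{n+1}2$ exceptional indices. For any other $j$, membership in their polyhedron $P$ is independent of some $\theta_i$, so the contributions of $\mu$ and $\nu$ cancel. Each exceptional $j$ contributes at most $1/J$ to $|\mu(P)-\nu(P)|$. This proves the first assertion and the lower bound for the ratio. The upper bound follows from (13). □

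**3.2. Integer data.** The points just used have exponentially large coordinates. On a grid, the exponent $\gamma$ appears again.

THEOREM 3.2. *Let $1\le k<\min\{l,s\}$, $N\ge2$, and $\Xi_N=\{0,\dots,N\}^s$. Then, with constants depending only on $l$ and $s$,*

$$\sup\Big\{\frac{\alpha_l(\mu,\nu)}{\alpha_k(\mu,\nu)}:\ \mu,\nu\in\mathcal P(\Xi_N),\ \mu\ne\nu\Big\}\asymp\log^\gamma N.$$

PROOF. Put $n=\min\{l,s\}$. Given an affine function $y$, consider the affine functions $y'$ that satisfy $y'(\xi)\operatorname{sg}y(\xi)\ge1$ for all $\xi\in\Xi_N$. Their coefficients form a nonempty polyhedron that contains no line. By Cramer's rule, the coefficients at a vertex are at most $(s+1)!\,N^s$ in absolute value. Without changing signs on $\Xi_N$, we may thus assume that $1\le|y|\le e^\Lambda$ on $\Xi_N$, where $\Lambda=O(\log N)$.

Apply (6) to $\sigma=\mu-\nu$ with $D=\Lambda+\log|\Xi_N|$. By Lemma 2.2 and (13), its last term is at most $4\alpha_1(\sigma)$. Hence $\beta_{j+2}(\sigma)\le(2D^2+4)\beta_j(\sigma)$. Iteration and Lemma 2.1 give the upper bound.

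For the lower bound we may assume that $N$ is large. Identify $\{0,\dots,N\}^n\times\{0\}$ with the grid of mesh $2/N$ in $[-1,1]^n$. Let $M=\lfloor(\log N)/n\rfloor$, and let $\sigma$ be the image of $\sigma_M$ under rounding to this grid. Rounding changes membership in a polyhedron only within distance $\sqrt n/N$ of its bounding hyperplanes. The density of $|\sigma_M|$ is at most $e^{nM}\le N$. So the mass of a polyhedron with at most $n$ inequalities changes by $O(1)$. Proposition 2.4 now gives $\alpha_k(\sigma)=O(M^{n-\gamma})$, while $\alpha_l(\sigma)\ge M^n-O(1)$. □

**3.3. At least as many faces as dimensions.** For $k\ge s$, all the metrics $\alpha_k$ are equivalent by Lemma 2.1. To find the order of the constants, we use the shallow cutting lemma at level zero (Matoušek 1992, Theorem 2.1):

*Let a polyhedron $P\subseteq\mathbb R^s$ with nonempty interior be given by $l$ half-spaces whose hyperplanes are in general position, and let $1\le t\le l$. Then $P$ is covered by at most $C_st^{\lfloor s/2\rfloor}$ possibly unbounded simplices with disjoint interiors, such that each interior meets at most $l/t$ of the hyperplanes.*

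Here a simplex means an intersection of at most $s+1$ half-spaces.

THEOREM 3.3. *Let $2\le s\le k\le l$. Then, with constants depending only on $s$,*

$$\sup\Big\{\frac{\alpha_l(\mu,\nu)}{\alpha_k(\mu,\nu)}:\ \mu,\nu\in\mathcal P(\mathbb R^s),\ \mu\ne\nu\Big\}\asymp\Big(\frac lk\Big)^{\lfloor s/2\rfloor}.$$

PROOF. *Upper bound.* Let $\mu_\eta,\nu_\eta$ be the convolutions of $\mu,\nu$ with the uniform distribution on the ball of radius $\eta$. Then $\alpha_k(\mu_\eta,\nu_\eta)\le\alpha_k(\mu,\nu)$. If $P_\eta$ arises from a polyhedron $P$ by moving each hyperplane outward by $\eta$, then $\mu(P)\le\mu_\eta(P_\eta)\le\mu(P_{2\eta})$, and likewise for $\nu$. Letting $\eta\to0$, we see that it suffices to treat measures with densities. For such measures we may assume by continuity that $P$ has interior points and that its hyperplanes are in general position.

If $k\ge2s+2$, apply the cutting lemma with $t=2l/k$. Up to null sets, it partitions $P$ into $O((l/k)^{\lfloor s/2\rfloor})$ polyhedra, each with at most $s+1+k/2\le k$ inequalities. This proves the bound. The case $s\le k<2s+2$ follows, since $\alpha_{2s+2}\le C\alpha_s$ by Lemma 2.1.

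*Lower bound.* We may assume that $l>s$. The polar of a cyclic polytope is a simple polytope $P$ with $l$ facets and $V\asymp l^{\lfloor s/2\rfloor}$ vertices (see Ziegler 1995, Chapter 8). By Proposition 2.4 with $n=s$, we can choose $M$ such that $\tau=\sigma_M/M^s$ satisfies

$$\tau(\mathbb R^s_-)=1,\qquad|\tau|(\mathbb R^s)=2^s,\qquad\beta_{s-1}(\tau)\le1/V.$$

For each vertex $z$ of $P$, let $\tau^z$ be the image of $\tau$ under an invertible linear map that takes $\mathbb R^s_-$ onto the tangent cone of $P$ at $z$. Let $\sigma^\eta$ be the sum over $z$ of the images of $\tau^z$ under $u\mapsto z+\eta u$. Then $\sigma^\eta$ has total mass zero, and $\sigma^\eta(P)=V$ for small $\eta$. We claim that

$$\limsup_{\eta\to0}\beta_s(\sigma^\eta)\le2^s+1. \tag{14}$$

Take any sequence $\eta\to0$ and affine functions $y_1^\eta,\dots,y_s^\eta$. As the supports are bounded, we may assume that these functions are nonconstant and have unit gradients. Along a subsequence, the gradients converge to unit vectors $a_i$, and $y_i^\eta(z)/\eta\to b_{iz}\in[-\infty,\infty]$ for all $i$ and $z$. By dominated convergence,

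$$\int\prod_{i=1}^s\operatorname{sg}y_i^\eta\,d\sigma^\eta\longrightarrow\sum_z\int\prod_{i=1}^s\operatorname{sg}(a_i\cdot u+b_{iz})\,\tau^z(du).$$

A summand for which some $b_{iz}$ is infinite has a constant factor, so its absolute value is at most $1/V$. If the $a_i$ are linearly dependent, every other summand is at most $2^s/V$ in absolute value, by Lemma 2.1(ii). If they are independent, there is at most one vertex at which all $b_{iz}$ are finite, since two such vertices $z,z'$ would satisfy $a_i\cdot(z-z')=0$ for all $i$. That vertex contributes at most $2^s$. This proves (14).

For small $\eta$, (14) and the upper bound already proved give

$$\alpha_k(\sigma^\eta)\le Ck^{\lfloor s/2\rfloor}\alpha_s(\sigma^\eta)\le C'k^{\lfloor s/2\rfloor}.$$

Since $\alpha_l(\sigma^\eta)\ge V$, the proof is complete. □

## 4. Stability of chance-constrained and mixed-integer two-stage models.

Assume that $S(\mu)$ is nonempty and has a bounded open neighbourhood $\mathcal U$. Let $v_{\mathcal U}(\nu)$ and $S_{\mathcal U}(\nu)$ be the optimal value and the solution set of the perturbed program restricted to $\operatorname{cl}\mathcal U$. Let $\psi_\mu(t)$ be the least excess of the original objective over $v(\mu)$ among feasible points of $\operatorname{cl}\mathcal U$ at distance at least $t$ from $S(\mu)$. Put

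$$\Psi_\mu(\eta)=\eta+\sup\{t\ge0:\ \psi_\mu(t)\le2\eta\}.$$

Under the hypotheses stated below for each model, Theorems 2.3 and 2.4 of Rachev and Römisch (2002), as applied in their §§3.2 and 3.3, provide $L,\delta>0$ such that

$$|v(\mu)-v_{\mathcal U}(\nu)|\le L\eta,\qquad\emptyset\ne S_{\mathcal U}(\nu)\subseteq S(\mu)+\Psi_\mu(L\eta)\mathbb B \tag{15}$$

whenever $d_{\mathcal U}(\mu,\nu)\le\eta<\delta$. Here $\mathbb B$ is the closed unit ball, and $d_{\mathcal U}$ is the minimal information distance of the model, which we recall in each case. We set

$$\chi(\varepsilon):=\varepsilon\,\log^{2\lfloor\min\{r,s\}/2\rfloor}(1/\varepsilon).$$

**4.1. Linear chance-constrained models.** For (1), let $H(x)=\{\xi:T(\xi)x\ge h(\xi)\}$. Then $d_{\mathcal U}(\mu,\nu)$ is the supremum of $|\mu(H(x))-\nu(H(x))|$ over $x\in X\cap\operatorname{cl}\mathcal U$.

COROLLARY 4.1. *Let $\mu$ satisfy* (R), *and let $S(\mu)$ and $\mathcal U$ be as above. Assume that $x\mapsto\{t\in\mathbb R:\mu(H(x))\ge p-t\}$ is metrically regular at $(\bar x,0)$ for each $\bar x\in S(\mu)$. Then there are $L,\varepsilon_0>0$ such that* (15) *holds with $\eta=\chi(\varepsilon)$ whenever $\nu\in\mathcal P(\mathbb R^s)$, $0<\varepsilon<\varepsilon_0$, and $\alpha_1(\mu,\nu)\le\varepsilon$.*

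PROOF. Lemma 2.1(iii) and Theorem 2.3 give $d_{\mathcal U}\le\alpha_r\le C\beta_{\min\{r,s\}}\le C'\chi(\varepsilon)$. □

EXAMPLE 4.2 (EXAMPLE 1.1 CONTINUED). Let $G$ be the univariate standard normal distribution function. Since $\log G$ is concave, the optimal value of (3) is $\varphi(p)=rG^{-1}(p^{1/r})$. The function $\varphi$ is smooth and has a positive derivative. For small $\alpha_r=\alpha_r(\mu,\nu)$, we have

$$\varphi(p-\alpha_r)\le v(\nu)\le\varphi(p+\alpha_r).$$

Hence $\alpha_1(\mu,\nu)\le\varepsilon$ implies $|v(\mu)-v(\nu)|=O(\chi(\varepsilon))$.

Conversely, take $\tau_\varepsilon$ from (12) with $k=1$ and $n=r$, and put $\eta=\tau_\varepsilon(\mathbb R^r_-)\asymp\chi(\varepsilon)$. Let $x_\varepsilon$ solve (3) at level $p-\eta$. Define $\nu$ as the sum of $\mu$ and the translate of $\tau_\varepsilon$ by $x_\varepsilon$. The points $x_\varepsilon$ remain bounded, so $\nu$ is a probability measure for small $\varepsilon$. It satisfies $\alpha_1(\mu,\nu)\le\varepsilon$ and $\nu(\{\xi\le x_\varepsilon\})=p$. Therefore

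$$v(\mu)-v(\nu)\ge\varphi(p)-\varphi(p-\eta)\asymp\chi(\varepsilon).$$

Since $x_\varepsilon\in\mathcal U$ for small $\varepsilon$, the same bound holds for $v_{\mathcal U}(\nu)$. Thus the estimate of optimal values in Corollary 4.1 is sharp for this fixed program.

**4.2. Mixed-integer two-stage models.** Consider the program

$$\min\Big\{cx+\int_\Xi\Phi(h(\xi)-T(\xi)x)\,\mu(d\xi):\ x\in X\Big\}, \tag{16}$$

$$\Phi(t)=\min\{qz+\bar q\bar z:\ Wz+\bar W\bar z=t,\ z\in\mathbb Z_+^{\hat m},\ \bar z\in\mathbb R_+^{\bar m}\}\qquad(t\in\mathbb R^r).$$

Here $X$ is closed, $\Xi\subseteq\mathbb R^s$ is a bounded polyhedron, and $h$ and $T$ are affine. We assume:

- (B1) The matrices $W$ and $\bar W$ are rational.
- (B2) The second stage is feasible for all $(\xi,x)\in\Xi\times X$.
- (B3) Some $u\in\mathbb R^r$ satisfies $W'u\le q$ and $\bar W'u\le\bar q$.

The distance $d_{\mathcal U}(\mu,\nu)$ is now the supremum of $|\int\Phi(h(\xi)-T(\xi)x)\,(\mu-\nu)(d\xi)|$ over $x\in X\cap\operatorname{cl}\mathcal U$.

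COROLLARY 4.3. *Assume* (B1)–(B3). *Let $\mu\in\mathcal P(\Xi)$ satisfy* (R), *and let $S(\mu)$ and $\mathcal U$ be as above. Then there are $L,\varepsilon_0>0$ such that* (15) *holds for* (16) *with $\eta=\chi(\varepsilon)$ whenever $\nu\in\mathcal P(\Xi)$, $0<\varepsilon<\varepsilon_0$, and $\alpha_1(\mu,\nu)\le\varepsilon$.*

PROOF. The vectors $h(\xi)-T(\xi)x$ with $\xi\in\Xi$ and $x\in X\cap\operatorname{cl}\mathcal U$ form a bounded set $\mathcal T_0$. By (B1), the cone $\{(z,\bar z)\ge0:Wz+\bar W\bar z=0\}$ has finitely many integer generators $g_j$. By (B3), their costs are nonnegative.

A feasible second-stage point for $t\in\mathcal T_0$ is a convex combination of basic feasible solutions of the linear relaxation, plus a sum $\sum_j\lambda_jg_j$ with $\lambda_j\ge0$. Subtracting $\sum_j\lfloor\lambda_j\rfloor g_j$ preserves feasibility and integrality, and does not increase the cost. The resulting point lies in a bounded set that is independent of $t\in\mathcal T_0$. Hence $|\Phi|\le B$ on $\mathcal T_0$ for some $B$, and finitely many integer vectors $z$ suffice to compute $\Phi$ there.

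For fixed $z$, the optimal second-stage cost is a polyhedral convex function of $t$. Therefore each level set $\{\Phi\le a\}$ agrees on $\mathcal T_0$ with a finite union of polyhedra, where the numbers of polyhedra and of their inequalities are bounded independently of $a$. Substitute $t=h(\xi)-T(\xi)x$. The gradients of the resulting inequalities in $\xi$ span a space of dimension at most $n=\min\{r,s\}$. Inclusion-exclusion and Lemma 2.1(iii) give

$$|(\mu-\nu)(\{\xi\in\Xi:\ \Phi(h(\xi)-T(\xi)x)\le a\})|\le C\beta_n(\mu-\nu),$$

uniformly in $a$ and $x$. Integrating over $a\in[-B,B]$ and using Theorem 2.3, we obtain $d_{\mathcal U}(\mu,\nu)\le C'\chi(\varepsilon)$. □

EXAMPLE 4.4. Let $r=s\ge2$, $\Xi=[-1,1]^r$, $X=\{0\}$, and $h(\xi)=\xi$. Let $\mu$ be uniform on $\Xi$, and let

$$\Phi(t)=\min\{z\in\mathbb Z_+:\ z\ge t_i,\ i=1,\dots,r\}.$$

After introducing slack variables, (B1)–(B3) hold. For all $\nu\in\mathcal P(\Xi)$ we have $v(\nu)=1-\nu(\mathbb R^r_-)$. Take $\nu=\mu+\tau_\varepsilon$ with $k=1$ and $n=r$. By (12), $\alpha_1(\mu,\nu)\le\varepsilon$ and $v(\mu)-v(\nu)\asymp\chi(\varepsilon)$. So the estimate of optimal values in Corollary 4.3 is sharp as well.
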